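# Almost everywhere convergence of multivariate kernel density estimates

Claude

*Autonomous unpublished manuscript*

## 0. Summary and introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^p$, and let

$$f_n(x)=\frac1{nh^p}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big),\qquad h=h(n)\to0,\quad nh^p\to\infty. \tag{0.1}$$

Extending work of Parzen [10], Cacoullos [1] proved that $f_n$ is asymptotically unbiased, consistent and asymptotically normal at the continuity points of $f$. His kernels are even, have integral one, and satisfy

$$\sup|K|<\infty,\qquad \int|K|<\infty,\qquad |y|^pK(y)\to0\quad(|y|\to\infty). \tag{0.2}$$

The basis of his results is Theorem 1.1 of [1]: under (0.2), with $K_h(y)=h^{-p}K(y/h)$, one has $K_h*g\to g\int K$ at each continuity point of an integrable $g$.

A density need not have any continuity points. This paper asks when the same conclusions hold at almost every point, for every density. For kernels of integral one satisfying (0.2) we prove the following, in every dimension.

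1. They hold if $|K|$ is nonincreasing along rays from the origin, or if $|y|^pK(y)$ is uniformly Dini continuous in $\log|y|$ along rays. No regularity across rays and no moment condition is needed.
2. The Dini condition cannot be replaced by any concave modulus of continuity that is not Dini. For each such modulus, and each bandwidth sequence with $\inf h(n+1)/h(n)>0$, there are a kernel and a density for which $f_n$ is inconsistent at every point.
3. If $h(n)$ is multiplied by an independent random factor with a bounded density on $[1,2]$, then (0.2) alone gives consistency in mean almost everywhere. It also gives asymptotic normality about the conditional mean.

In 1 and 3, the last condition of (0.2) may be weakened to $|y|^p|K(y)|\le\Omega(y/|y|)$ with $\Omega\in L\log L$ on the sphere. We do not claim that this weaker condition is necessary. Section 5 treats product kernels with regularly decreasing tails and separate, nonincreasing bandwidths.

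The usual almost everywhere theory of $f_n$ (Devroye and Györfi [5]) assumes that $|K|$ has an integrable, radial, nonincreasing majorant [12, Ch. III]. Two ways beyond that assumption are known; see de Guzmán [7, Ch. 10] for the early results and for necessary conditions.

The first is the theorem of Zo [14], which assumes smoothness in all directions, for instance $|\nabla K(y)|\le C|y|^{-p-1}$. For $p=1$ our Theorem 1.1 follows from Zo's general criterion, so its novelty lies in $p\ge2$.

The second concerns the kernels $\Omega(y/|y|)1_{\{|y|<1\}}$, which have one angular profile at one radial scale. They were treated by R. Fefferman [6], by Hudson [9], and for $\Omega\in L\log L$ by Christ and Rubio de Francia [3]. On Stein's question whether $\Omega\in L^1$ suffices for them, see [2] and the preprint [15], which announces an answer. We do not use these two papers. A general kernel has a different profile on each shell $2^j\le|y|<2^{j+1}$. Adding the estimates for the shells by the lemma of Stein and N. Weiss [13] requires their masses $a_j$ to satisfy

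$$\sum_j a_j|\log a_j|<\infty, \tag{0.3}$$

and (0.2) does not imply this.

Our proof of Theorem 1.1 uses the decomposition into sectors and conical frequency regions introduced by Seeger [11] for rough singular integrals. The additional point is to make both of its estimates linear in the mass of the kernel. They can then be summed over all bandwidths, and (0.3) is not needed.

## 1. An approximation theorem valid almost everywhere

Let $S$ be the unit sphere and $\sigma$ its surface measure (counting measure if $p=1$). For a Borel function $K$ put

$$k(r,\theta)=r^pK(r\theta),\qquad r>0,\ \theta\in S.$$

We consider three conditions.

**(A)** $K$ is integrable.

**(B)** $|k(r,\theta)|\le\Omega(\theta)$ for all $r,\theta$, where $\Omega$ is a finite Borel function with $\int_S\Omega\log(2+\Omega)\,d\sigma<\infty$.

**(C)** $k$ is continuous in $r$, and its oscillation
$$o(t,\theta)=\sup\{|k(r,\theta)-k(r',\theta)|:\ |\log(r/r')|\le t\}$$
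satisfies $\displaystyle\int_0^1\!\int_S o(t,\theta)\,d\sigma(\theta)\,\frac{dt}t<\infty$.

Condition (0.2) implies (A), and it implies (B) with $\Omega$ constant. For integrable $g$ write

$$Mg=\sup_{h>0}|K_h|*|g|,\qquad \varepsilon_g(x;h)=\int|K(y)|\,|g(x-hy)-g(x)|\,dy .$$

**Theorem 1.1.** *Suppose $K$ satisfies (A), (B) and (C). There is a constant $C$, depending only on $K$ and $p$, such that for every integrable $g$ and every $\lambda>0$,*

$$|\{Mg>\lambda\}|\le C\|g\|_1/\lambda. \tag{1.1}$$

*Moreover, for almost every $x$,*

$$\lim_{h\to0}\varepsilon_g(x;h)=0, \tag{1.2}$$

*and hence $K_h*g(x)\to g(x)\int K$.*

*Proof.* For continuous $g$ of compact support, (1.2) holds everywhere by dominated convergence. If $\varphi$ is such a function and $g$ is arbitrary, it follows that

$$\limsup_{h\to0}\varepsilon_g(x;h)\le M(g-\varphi)(x)+\|K\|_1|g(x)-\varphi(x)|.$$

Since $\|g-\varphi\|_1$ can be made arbitrarily small, (1.1) implies (1.2).

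To prove (1.1), note that $|K|$ satisfies the same hypotheses as $K$. So we may assume $K\ge0$ and $g\ge0$. By continuity along rays and Fatou's lemma, the supremum in $Mg$ may be restricted to rational $h$. By homogeneity it suffices to show that

$$|\{Mg>2^p\|K\|_1+2\}|\le C\|g\|_1. \tag{1.3}$$

*Step 1: decomposition of $g$.* The Calderón–Zygmund decomposition at height one [12, Chs. I–II] gives disjoint dyadic cubes $Q$ and a representation $g=g_0+\sum_Qb_Q$. Here $b_Q$ vanishes off $Q$, and

$$|g_0|\le2^p\ \text{a.e.},\qquad \int b_Q=0,\qquad \|b_Q\|_1\le2^{p+1}|Q|,\qquad \sum_Q|Q|\le\|g\|_1 .$$

Let $B_l$ be the sum of the $b_Q$ over the cubes of side $2^l$. Let $\chi_j$ be the indicator of the shell $2^j\le|y|<2^{j+1}$. Let $Z$ be the union of the concentric cubes $5Q$, so that $|Z|\le5^p\|g\|_1$.

If $s\le0$, then $(K_h\chi_j)*B_{j-s}$ vanishes off $Z$. Hence, almost everywhere off $Z$,

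$$Mg\le2^p\|K\|_1+\sum_{s\ge1}\ \sup_h\Big|\sum_j(K_h\chi_j)*B_{j-s}\Big|. \tag{1.4}$$

In Steps 2–4 we fix $s\ge1$ and put

$$N=N_s=\lceil2^{s/(6p+16)}\rceil\ge2,\qquad a=N^{-3}.$$

All constants are independent of $s$.

*Step 2: reduction to a discrete set of bandwidths.* For $i\in\mathbb Z$ let $I_i=[2^{i/N},2^{(i+1)/N})$ and

$$k_i(\theta)=1_{\{\Omega(\theta)\le N\}}\inf_{r\in I_i}k(r,\theta).$$

Since $\|K\|_1=\iint k\,r^{-1}dr\,d\sigma$, we have

$$0\le k_i\le N,\qquad \sum_i\int_Sk_i\,d\sigma\le2N\|K\|_1. \tag{1.5}$$

For $m\in\mathbb Z$ define $L^m(r\theta)=r^{-p}k_{i-m}(\theta)$ for $r\in I_i$. If $h\in I_m$ and $r\in I_i$, then $\log(r/h)$ is within $2/N$ of the logarithm of each point of $I_{i-m}$. As $K_h(r\theta)=r^{-p}k(r/h,\theta)$, we obtain for $h\in I_m$

$$|K_h(r\theta)-L^m(r\theta)|\le r^{-p}R_s(\theta),\qquad R_s=o(2/N,\cdot)+\Omega1_{\{\Omega>N\}}.$$

This bound does not depend on $h$. The $s$-th term of (1.4) is therefore at most

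$$F_s+\sup_m\Big|\sum_j(L^m\chi_j)*B_{j-s}\Big|,\qquad\text{where}\quad \|F_s\|_1\le C\|g\|_1\int_SR_s\,d\sigma. \tag{1.6}$$

Because $N_s$ grows geometrically, (B) and (C) give $\sum_s\int_SR_s\,d\sigma<\infty$.

Now choose a maximal $a$-separated set $\{e_\nu\}$ in $S$. Partition $S$ into Borel sets $S_\nu$ with $|\theta-e_\nu|\le a$ on $S_\nu$. Let $L^m_{j\nu}$ be the restriction of $L^m\chi_j$ to the cone over $S_\nu$, and put

$$W_{m\nu}=\sum_jL^m_{j\nu}*B_{j-s},\qquad A_\nu=\sum_i\int_{S_\nu}k_i\,d\sigma .$$

Each shell corresponds to $N$ intervals $I_i$, each of logarithmic length $(\log2)/N$. So for every $j$,

$$\sum_m\|L^m_{j\nu}\|_1=A_\nu\log2,\qquad\text{and}\qquad \sum_\nu A_\nu\le CN. \tag{1.7}$$

Fix a smooth function $\Phi$ with $0\le\Phi\le1$, equal to $1$ on $[-2,2]$ and to $0$ outside $[-4,4]$. Let $P_\nu$ be the operator on $L^2$ with Fourier multiplier

$$\Phi_\nu(\xi)=\Phi\big(\langle\xi,e_\nu\rangle/(a|\xi|)\big).$$

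The sum over $j$ in (1.6) equals $\sum_\nu W_{m\nu}$. We estimate the parts $P_\nu W_{m\nu}$ in $L^2$ and the remainders in $L^1$.

*Step 3: the $L^2$ estimate.* Consider the symmetric convex tube

$$T_{j\nu}=\{y:\ |\langle y,e_\nu\rangle|\le2^{j+1},\ \ |y-\langle y,e_\nu\rangle e_\nu|\le2^{j+1}a\}.$$

It contains the support of $L^m_{j'\nu}$ for every $j'\le j$. Also $L^m_{j\nu}\le N2^{-jp}$. Thus, for $j'\le j$, (1.7) gives

$$\sum_m\int L^m_{j\nu}(x-y)L^m_{j'\nu}(x-z)\,dx\le N2^{-jp}A_\nu\,1_{2T_{j\nu}}(z-y).$$

Expanding the square, we get

$$\sum_m\|W_{m\nu}\|_2^2\le2NA_\nu\sum_j2^{-jp}\int|B_{j-s}(y)|\Big(\sum_{j'\le j}\int_{y+2T_{j\nu}}|B_{j'-s}(z)|\,dz\Big)dy .$$

The cubes contributing to the inner sum have side at most $2^{j-s}\le C2^ja$, so they lie in $y+CT_{j\nu}$. They are disjoint and satisfy $\|b_Q\|_1\le C|Q|$. The inner sum is therefore at most $C2^{jp}a^{p-1}$, and

$$\sum_m\|W_{m\nu}\|_2^2\le CNA_\nu a^{p-1}\|g\|_1. \tag{1.8}$$

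For $\xi\ne0$, at most $Ca^{2-p}$ of the numbers $\Phi_\nu(\xi)$ are nonzero. Indeed, for $p\ge2$ the corresponding $e_\nu$ are $a$-separated points in a band of $S$ of width $O(a)$. For $p=1$ there are none, since $a\le1/8$. Plancherel's theorem, Schwarz's inequality, (1.7) and (1.8) now give

$$\sum_m\Big\|\sum_\nu P_\nu W_{m\nu}\Big\|_2^2\le Ca^{2-p}\sum_{m,\nu}\|W_{m\nu}\|_2^2\le CN^2a\|g\|_1=\frac CN\|g\|_1. \tag{1.9}$$

*Step 4: the $L^1$ estimate.* Let $\beta$ be smooth and supported in $1/2\le|\xi|\le2$, with $\sum_{l\in\mathbb Z}\beta(2^{-l}\xi)=1$ for $\xi\neq0$. Fix $\nu$ and $\theta\in S_\nu$, and define $\Psi,\Psi'$ through their Fourier transforms:

$$\widehat\Psi=(1-\Phi_\nu)\beta,\qquad \widehat{\Psi'}(\xi)=\widehat\Psi(\xi)/(\mathrm i\langle\xi,\theta\rangle).$$

Then $\Psi$ does not depend on $\theta$, and $\Psi=\partial_\theta\Psi'$, where $\partial_\theta$ is the derivative in direction $\theta$.

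On the support of $\widehat\Psi$ we have $|\langle\xi,e_\nu\rangle|\ge2a|\xi|$, and hence $|\langle\xi,\theta\rangle|\ge a/2$. All derivatives of order at most $p+1$ of the two transforms are thus $O(a^{-p-2})$. Consequently $\Psi$, $\Psi'$ and their gradients are bounded by $Ca^{-p-2}(1+|x|)^{-p-1}$.

Put $\Psi_l(x)=2^{lp}\Psi(2^lx)$, and define $\Psi'_l$ likewise. If $Q$ has side $2^{j-s}$, then $\int b_Q=0$ gives

$$\|\Psi_l*b_Q\|_1+\|\Psi'_l*b_Q\|_1\le Ca^{-p-2}\min(1,2^{l+j-s})\|b_Q\|_1 .$$

For $I_i\subset[2^j,2^{j+1})$, let $\mu_{i\theta}$ be the measure $\varphi\mapsto\int_{I_i}\varphi(r\theta)\,dr/r$. Its mass is at most $1$, and $\partial_\theta\mu_{i\theta}$ is a signed measure of total variation at most $2^{1-j}$. Moreover $\Psi_l*\mu_{i\theta}=2^{-l}\Psi'_l*\partial_\theta\mu_{i\theta}$. It follows that

$$\begin{aligned}\sum_l\|\Psi_l*\mu_{i\theta}*b_Q\|_1&\le Ca^{-p-2}\|b_Q\|_1\sum_l\min(1,2^{-l-j})\min(1,2^{l+j-s})\\&\le Ca^{-p-2}s2^{-s}\|b_Q\|_1 .\end{aligned}\tag{1.10}$$

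In polar coordinates,

$$L^m_{j\nu}=\sum_{i=jN}^{(j+1)N-1}\int_{S_\nu}k_{i-m}(\theta)\,\mu_{i\theta}\,d\sigma(\theta).$$

Also $W_{m\nu}-P_\nu W_{m\nu}=\sum_l\Psi_l*W_{m\nu}$ in $L^2$. Multiply (1.10) by $k_{i-m}(\theta)$, integrate over $S_\nu$, and sum over $m,i,Q,\nu$. By (1.7),

$$\sum_{m,\nu}\|W_{m\nu}-P_\nu W_{m\nu}\|_1\le CN^2a^{-p-2}s2^{-s}\|g\|_1\le Cs2^{-s/2}\|g\|_1, \tag{1.11}$$

because $N^2a^{-p-2}=N^{3p+8}\le C2^{s/2}$.

*Step 5: summation over $s$.* Bound the supremum over $m$ in (1.6) by the $\ell^2$ norm for the part in (1.9), and by the $\ell^1$ norm for the part in (1.11). The three series

$$\sum_s\int_S R_s\,d\sigma,\qquad\sum_sN_s^{-1/2},\qquad\sum_ss2^{-s/2}$$

converge. So (1.4) gives $Mg\le2^p\|K\|_1+V_1+V_2$ almost everywhere off $Z$, with $\|V_1\|_1\le C\|g\|_1$ and $\|V_2\|_2^2\le C\|g\|_1$. Chebyshev's inequality proves (1.3). ∎

Without (C), convergence still holds on the average over the bandwidth.

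**Corollary 1.1.** *Suppose $K$ satisfies (A) and (B), as it does under (0.2). Then for every integrable $g$ and almost every $x$,*

$$\lim_{h\to0}\int_1^2\varepsilon_g(x;uh)\,du=0 .$$

*Proof.* Put $\bar K(y)=\int_1^2u^{-p}|K(y/u)|\,du/u$. This kernel is integrable, and

$$r^p\bar K(r\theta)=\int_{r/2}^r|k(t,\theta)|\,\frac{dt}t .$$

The right side is at most $\Omega(\theta)$, and it is Lipschitz in $\log r$ with constant $2\Omega(\theta)$. So Theorem 1.1 applies to $\bar K$. For $\bar K$, the quantity in (1.2) equals $\int_1^2\varepsilon_g(x;uh)\,du/u$. ∎

**Corollary 1.2.** *Suppose $|K|\le K_1$, where $K_1$ satisfies (A) and (B) and $K_1(r\theta)$ is nonincreasing in $r$. Then (1.1) and (1.2) hold. In particular they hold if $K$ satisfies (0.2) and $|K|$ is nonincreasing along rays.*

*Proof.* We have $K_1(y)\le K_1(y/u)$ for $1\le u\le2$. Hence $|K|\le C\bar K_1$, and Theorem 1.1 applies to $\bar K_1$. ∎

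**Remarks.** Corollary 1.2 contains the almost everywhere assertion of the radial majorant theorem, and the maximal theorem of [3].

It also covers kernels of the following kind. Let $p\ge2$ and let $(\theta_i)_{i\ge1}$ be dense in $S$. For $r\ge16$, let $D_r$ be the union of the open caps with centers $\theta_i$ and radii $2^{-i}(\log\log r)^{-2/(p-1)}$. Put

$$K(r\theta)=1\quad(r<16),\qquad K(r\theta)=\frac{1_{D_r}(\theta)}{r^p\log r}\quad(r\ge16).$$

This kernel is nonincreasing along rays. Its mass on the $j$-th shell is of order $1/(j\log^2j)$ as $j\to\infty$, so it satisfies (0.2) but not (0.3). Every continuous majorant of $K$ is at least $|y|^{-p}/\log|y|$ for $|y|>16$, and is therefore not integrable. The same is true of every radial majorant. Thus neither the radial majorant theorem, nor Zo's gradient condition, nor summation over shells applies.

## 2. Sharpness of the Dini condition

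Suppose that $K$ satisfies (0.2) and

$$|k(r,\theta)-k(r',\theta)|\le C\omega(t)\qquad\text{whenever }|\log(r/r')|\le t\le1. \tag{2.1}$$

Theorem 1.1 applies if $\int_0^1\omega(t)\,dt/t<\infty$. We now show that no other concave modulus suffices for all such kernels. The construction is a variant of the classical Riesz product.

**Theorem 2.1.** *Let $\omega$ be continuous, nondecreasing and concave on $[0,1]$, with $\omega(0)=0$ and $\int_0^1\omega(t)\,dt/t=\infty$. Let $h(n)\to0$, with $c_0=\inf_nh(n+1)/h(n)>0$. Then there are an even $C^\infty$ probability density $K$ satisfying (0.2) and (2.1), and a density $f$ lying in $L^q$ for all $1\le q<\infty$, such that*

$$\limsup_{n\to\infty}Ef_n(x)=\infty\qquad\text{for every }x\in\mathbb R^p .$$

*If also $nh^p\to\infty$, then for every $x$ some subsequence of $f_n(x)$ tends to infinity in probability.*

*Proof.* We construct one piece of $K$ for each $l=1,2,\dots$. Put $N=2^l$ and $J=3N$, and let

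$$F_l(t)=\sum_{|m|<N}(1-|m|/N)e^{2\pi\mathrm imt}$$

be the Fejér kernel. It has mean one, and $0\le F_l\le N$. Its periodic convolution square satisfies

$$F_l*F_l(t)=\sum_{|m|<N}(1-|m|/N)^2\cos2\pi mt\ge N/3\qquad\text{for }|t|\le1/(6N). \tag{2.2}$$

Suppose, for the moment, that $\lambda_1,\dots,\lambda_J$ are any numbers with

$$\lambda_J=1,\qquad 4N\le\lambda_i/\lambda_{i+1}\le4N/c_0. \tag{2.3}$$

Put $P(t)=\prod_{i=1}^JF_l(\lambda_it-i/J)$. Then $|P|+|P'|\le D$, where $D$ depends only on $l$ and $c_0$.

If the integers $m_i$ are not all zero and $|m_i|\le2N-2$, then $|\sum m_i\lambda_i|\ge1/2$, because the first nonzero term dominates. Therefore the constant term of $P$ is $1$, and the constant term of $t\mapsto P(t)F_l(v-\lambda_it)$ is $F_l*F_l(v-i/J)$. In both trigonometric sums, all other frequencies have modulus at least $1/2$, and the moduli of the coefficients add up to at most $N^{J+1}$.

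Let $\phi$ be a smooth radial probability density with compact support in $1<|y|<2$, and put $\phi_j(y)=2^{-jp}\phi(2^{-j}y)$. The Fourier transform of $\phi$ tends to zero at infinity. So there is a $j_0\ge1$, independent of the $\lambda_i$, such that for $j\ge j_0$

$$\int\phi_j(y)P(y_1)\,dy\le2,\qquad \int\phi_j(y)P(y_1)F_l(v-\lambda_iy_1)\,dy\ge N/4. \tag{2.4}$$

The second inequality holds, by (2.2), whenever $v-i/J$ is within $1/(6N)$ of an integer. Every real $v$ has this property for some $i$.

Take $j_0$ larger than all indices $j$ used for smaller $l$. Since $\sum_j\omega(2^{-j})=\infty$, we can choose $j_1$ so that

$$w=\sum_{j=j_0}^{j_1}\omega(2^{-j})\ge D .$$

We now select the $\lambda_i$. Choose $n_1\ge l$ with $2^{j_1+1}h(n_1)\le1$. For $i<J$, let $n_{i+1}$ be the first index after $n_i$ at which $h\le h(n_i)/(4N)$. With $\tau_l=h(n_J)$, the numbers $\lambda_i=h(n_i)/\tau_l$ satisfy (2.3). Define

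$$K^{(l)}(y)=\frac{P(y_1)+P(-y_1)}{l^2w}\sum_{j=j_0}^{j_1}\omega(2^{-j})\phi_j(y),$$

$$K=c\sum_lK^{(l)},\qquad f(x)=c'\sum_ll^42^{-l}F_l(x_1/\tau_l)\,1_{\{|x|\le l+1\}} .$$

By (2.4), $\int K^{(l)}\le4l^{-2}$. Since $0\le2^{-l}F_l\le1$ and $\tau_l\le1$, the $l$-th term of $f$ has $L^q$ norm at most $Cl^4(l^p2^{-l})^{1/q}$. Hence $c,c'>0$ can be chosen to make $K$ and $f$ probability densities, and $f$ lies in every $L^q$ with $q<\infty$.

The terms of $K$ are smooth and even, and are supported in disjoint shells. On the $j$-th shell, $w\ge D$ gives

$$k\le C\omega(2^{-j}),\qquad |r\,\partial k/\partial r|\le C2^j\omega(2^{-j}).$$

The first bound proves (0.2). Together the bounds show that each term changes by at most

$$C\omega(2^{-j})\min(1,2^jt)\le C\omega(t)$$

when $\log r$ changes by at most $t$. Here we used the monotonicity and concavity of $\omega$. Two radii involve at most two terms, so (2.1) holds.

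Fix $x$ and let $l\ge|x|$. Apply (2.4) with $v=x_1/\tau_l$ and a suitable $i$. On the support of $K^{(l)}$ we have $h(n_i)|y|\le1$, and therefore

$$Ef_{n_i}(x)=\int K(y)f(x-h(n_i)y)\,dy\ge cc'l^2/4 .$$

Letting $l\to\infty$ proves the first assertion. Finally, $\operatorname{Var}f_n(x)\le\|K\|_\infty Ef_n(x)/(nh^p)$. If $nh^p\to\infty$, it follows that $f_n(x)/Ef_n(x)\to1$ in probability along these indices. ∎

## 3. Asymptotic moments and consistency

For bounded kernels, (1.2) can take the place of continuity in the moment computations of [1]. With Section 5 in view, we allow a positive diagonal bandwidth matrix $H=H_n\to0$. Put $v_n=\det H_n$ and

$$f_n(x)=\frac1{nv_n}\sum_{j=1}^nK\big(H^{-1}(x-X_j)\big). \tag{3.1}$$

The estimate (0.1) is the case $H=hI$. Call $x$ *regular* if $f(x)<\infty$ and

$$\varepsilon_n(x)=\int|K(y)|\,|f(x-H_ny)-f(x)|\,dy\to0 .$$

**Lemma 3.1.** *Let $K$ be bounded and integrable, with $\int K=1$. If $x$ and $x^*$ are distinct regular points, then*

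$$Ef_n(x)\to f(x),\qquad nv_n\operatorname{Var}f_n(x)\to f(x)\int K^2,\qquad nv_n\operatorname{Cov}\big(f_n(x),f_n(x^*)\big)\to0 .$$

*Proof.* The bias is at most $\varepsilon_n(x)$ in modulus. For any regular $x'$, put $z_n=H_n^{-1}(x'-x)$. Then

$$\begin{aligned}nv_n\operatorname{Cov}\big(f_n(x),f_n(x')\big)&=\int K(y)K(y+z_n)f(x-H_ny)\,dy-v_nEf_n(x)Ef_n(x')\\&=f(x)\int K(y)K(y+z_n)\,dy+O\big(\varepsilon_n(x)+v_n\big).\end{aligned}$$

If $x'=x$, then $z_n=0$. If $x'=x^*$, then $|z_n|\to\infty$ and the last integral tends to zero, as one sees by approximating $K$ in $L^2$ by functions of compact support. ∎

**Theorem 3.1.** *Let $K$ be bounded, with $\int K=1$, and let it satisfy the hypotheses of Theorem 1.1 or of Corollary 1.2. Let $f$ be any density, and suppose $h\to0$ and $nh^p\to\infty$. Then for almost every $x$,*

$$E[f_n(x)-f(x)]^2\to0 .$$

*If $nh^p/\log n\to\infty$, then also $f_n(x)\to f(x)$ with probability one, for almost every $x$.*

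*Proof.* By (1.2), almost every $x$ is regular. At such a point the bias and variance tend to zero, by Lemma 3.1. The summands in (3.1) are bounded and have variance $O(v_n)$. So for each $t>0$, Bernstein's inequality gives a $c=c(x,t)>0$ such that, for large $n$,

$$P\big(|f_n(x)-Ef_n(x)|>t\big)\le2e^{-cnv_n}.$$

The last assertion follows from the Borel–Cantelli lemma. ∎

## 4. Asymptotic normality

**Theorem 4.1.** *Let $K$, $f$ and $h$ be as in Theorem 3.1, with $h\to0$ and $nh^p\to\infty$. There is a Lebesgue null set such that, for any distinct $x^{(1)},\dots,x^{(d)}$ outside it, the variables*

$$(nh^p)^{1/2}\big[f_n(x^{(i)})-Ef_n(x^{(i)})\big],\qquad i=1,\dots,d,$$

*converge jointly in law to independent centered normal variables with variances $f(x^{(i)})\int K^2$.*

*Proof.* Take the $x^{(i)}$ regular, and form a linear combination of the variables with coefficients $c_i$. It is a sum of $n$ independent centered terms, each bounded by $C(nv_n)^{-1/2}\to0$. By Lemma 3.1 its variance tends to $\sum_ic_i^2f(x^{(i)})\int K^2$. Apply Lindeberg's theorem if this limit is positive, and Chebyshev's inequality if it is zero. The Cramér–Wold device completes the proof. ∎

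By Theorem 2.1, condition (0.2) alone does not give consistency almost everywhere. A random perturbation of the bandwidth, which may be arbitrarily small, removes the need for any further condition.

**Theorem 4.2.** *Let $K$ be bounded, with $\int K=1$, and let it satisfy (A) and (B); condition (0.2) is enough for this. Let $h(n)\to0$ and $nh(n)^p\to\infty$. Let $U$ be independent of the sample, with a bounded density on $[1,2]$, and use the bandwidth $h=Uh(n)$ in (0.1). Then for every density $f$ there is a null set outside which*

$$E|f_n(x)-f(x)|\to0 .$$

*For distinct points outside this set, the variables $(nh^p)^{1/2}[f_n(x^{(i)})-E(f_n(x^{(i)})\mid U)]$ have the joint limit law of Theorem 4.1.*

*Proof.* Here $\varepsilon_n(x)=\varepsilon_f(x;Uh(n))$ is random. By Corollary 1.1, $E\varepsilon_n(x)\to0$ for almost every $x$. Bounding the conditional bias and variance gives

$$E|f_n(x)-f(x)|\le E\varepsilon_n(x)+\left[\frac{\|K\|_\infty\big(f(x)\|K\|_1+E\varepsilon_n(x)\big)}{nh(n)^p}\right]^{1/2}\to0 .$$

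Every subsequence has a further subsequence along which $\varepsilon_n(x^{(i)})\to0$ for all $i$, with probability one. Along it, the proof of Theorem 4.1 applies conditionally on almost every value of $U$. The limit law does not depend on that value. Dominated convergence of the conditional characteristic functions gives the same limit unconditionally. Since the first subsequence was arbitrary, the whole sequence converges. ∎

## 5. Product kernels with unequal bandwidths

With unequal bandwidths, continuity at a point does not ensure convergence there; compare Skorski [16] on the role of kernel decay. Let $p=2$ and let $K$ be the standard normal density. Let $g(y)=|y_2|^{-1/2}$ on $[1,2]\times[-1,1]$, and $g=0$ elsewhere. Put $\pi_1=P(1\le h_1\zeta\le2)$, with $\zeta$ standard normal. For $H=\operatorname{diag}(h_1,h_2)$ with $h_2\le1$,

$$\int K(y)g(-Hy)\,dy\ge c\,\pi_1h_2^{-1/2}.$$

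This tends to infinity when $h_1\to0$ and $h_2=\pi_1^4$, although $g$ vanishes near the origin. Thus Theorem 6.1 of [1] needs a further hypothesis, such as boundedness of $g$.

Convergence almost everywhere does hold for nonincreasing bandwidths, under the tail condition below. If the dyadic masses of the one-dimensional factor satisfy (0.3), this follows from [13] and the maximal inequality for nested rectangles (see [4]). We avoid (0.3) by combining Lévy's self-decomposable laws with Doob's inequality. Deriving maximal inequalities from martingales is a classical device [8]. The monotonicity assumption resembles that of Hudson [9] in the plane.

**Theorem 5.1.** *Suppose $|K(y)|\le\prod_{i=1}^p\psi(|y_i|)$, where $\psi\ge0$ is bounded and integrable and $t\psi(t)$ is nonincreasing for $t\ge1$. Let $H_n=\operatorname{diag}(h_1(n),\dots,h_p(n))$, where each $h_i(n)$ is positive, nonincreasing and tends to zero. Then for every integrable $g$ and almost every $x$,*

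$$\int|K(y)|\,|g(x-H_ny)-g(x)|\,dy\to0 .$$

*If also $\int K=1$ and $nv_n\to\infty$, the conclusions of Theorems 3.1 and 4.1 hold for (3.1), with $v_n$ in place of $h^p$.*

*Proof.* Put $\kappa(t)=t\psi(t)$ for $t\ge1$ and $\kappa(t)=\psi(1)$ for $0<t<1$. Let $Y$ be infinitely divisible, with

$$Ee^{\mathrm iuY}=\exp\Big\{-\frac{u^2}2-\int(1-\cos ut)\,\kappa(|t|)\,\frac{dt}{|t|}\Big\}.$$

The variable $hY$ has Gaussian variance $h^2$ and Lévy density $\kappa(|t|/h)/|t|$. Both are nondecreasing in $h$. So for $h'\le h$, the law of $hY$ is the convolution of the law of $h'Y$ with a probability measure.

Let $G_0$ be the density of the sum of the Gaussian part of $Y$ and its jumps of modulus less than one. It is continuous and positive. Keeping only the cases of no larger jump and of one larger jump, we find that the density $G$ of $Y$ satisfies

$$G(t)\ge c\Big[G_0(t)+\int_{|z|\ge1}G_0(t-z)\psi(|z|)\,dz\Big].$$

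It follows that

$$\psi(|t|)\le C_0\,G(t+u)\qquad\text{for all }t\text{ and all }|u|\le1. \tag{5.1}$$

For $|t|\le2$, use the first term and the boundedness of $\psi$. For $|t|>2$, restrict the integral to $z$ of the same sign as $t$ with $|t|-1\le|z|\le|t|$, where $\psi(|z|)\ge\psi(|t|)$.

Let $g\ge0$ and fix an integer $m$. Let $\mathbf Y$ have $p$ independent coordinates distributed as $Y$. By the convolution property, there are independent random vectors $D_1,\dots,D_m$ such that $Z_n=D_n+\dots+D_m$ has the law of $H_n\mathbf Y$ for each $n\le m$.

Put $u_n(x)=Eg(x-Z_n)$. Then $u_n(x)=Eu_{n+1}(x-D_n)$ for $n<m$. So for each fixed $z$, the sequence $u_n(z-D_1-\dots-D_{n-1})$ is a nonnegative martingale with mean $u_1(z)$. Apply Doob's inequality, integrate in $z$, and substitute $z=x+Z_1$ by Fubini's theorem. This gives

$$\int P\Big(\max_{n\le m}u_n(x+Z_n)>\lambda\Big)\,dx\le\|g\|_1/\lambda. \tag{5.2}$$

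Suppose that $\int|K(y)|g(x-H_ny)\,dy>C_0^p\lambda$ for some $n\le m$. By (5.1), $u_n(x+w)>\lambda$ whenever $|w_i|\le h_i(n)$ for all $i$. At such an $x$, the probability in (5.2) is therefore at least $P(|Y|\le1)^p>0$. Letting $m\to\infty$, we obtain

$$\Big|\Big\{x:\ \sup_n\int|K(y)|\,g(x-H_ny)\,dy>\lambda\Big\}\Big|\le C\|g\|_1/\lambda .$$

The first assertion now follows as at the start of the proof of Theorem 1.1. In particular, almost every point is regular for every density. The proofs of Theorems 3.1 and 4.1 then apply without change. ∎

For example, the theorem covers a factor whose tail is $1/[t\log t\,(\log\log t)^2]$, for which (0.3) fails.

## References

[1] T. Cacoullos, *Estimation of a multivariate density*, technical report, University of Minnesota; published in Ann. Inst. Statist. Math. 18 (1966), 179–189. Theorem numbers refer to the report.

[2] Y. Chen and Z. Ji, *Hausdorff–Choquet angular spaces and weak-type (1,1) bounds for rough maximal operators*, arXiv:2609.03785.

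[3] M. Christ and J. L. Rubio de Francia, *Weak type (1,1) bounds for rough operators, II*, Invent. Math. 93 (1988), 225–237.

[4] E. D'Aniello, A. Gauvan, L. Moonens and J. Rosenblatt, *Almost everywhere convergence for Lebesgue differentiation processes along rectangles*, arXiv:2207.02176.

[5] L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*, Wiley, 1985.

[6] R. Fefferman, *A theory of entropy in Fourier analysis*, Adv. Math. 30 (1978), 171–201.

[7] M. de Guzmán, *Real Variable Methods in Fourier Analysis*, North-Holland, 1981.

[8] G.-C. Rota, *An "Alternierende Verfahren" for general positive operators*, Bull. Amer. Math. Soc. 68 (1962), 95–102.

[9] S. Hudson, *A covering lemma for maximal operators with unbounded kernels*, Michigan Math. J. 34 (1987), 147–151.

[10] E. Parzen, *On estimation of a probability density function and mode*, Ann. Math. Statist. 33 (1962), 1065–1076.

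[11] A. Seeger, *Singular integral operators with rough convolution kernels*, J. Amer. Math. Soc. 9 (1996), 95–105.

[12] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[13] E. M. Stein and N. J. Weiss, *On the convergence of Poisson integrals*, Trans. Amer. Math. Soc. 140 (1969), 35–54.

[14] F. Zo, *A note on approximation of the identity*, Studia Math. 55 (1976), 111–122.

[15] *An answer to Stein's open problem on weak (1,1) bounds for rough maximal operators*, arXiv:2612.23352.

[16] M. Skorski, *Kernel density estimation bias under minimal assumptions*, arXiv:1901.00331.
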